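\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumerate,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\magn}[1]{\lVert #1\rVert}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}

\title[The price of precision]{The price of precision: Lower bounds for linear $N$-body algorithms on random particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

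\begin{abstract}
This article proves that the cost per particle of an $N$-body matrix-vector product must grow with the precision, whichever matrix format is used. Consider $N$ uniformly random particles in a box and a kernel such as $\log r$, $1/r$ or the planar Coulomb field $1/z$. With high probability, every algorithm built from linear operations on the charges that has entrywise error at most $N^{-P}$ takes $\Omega(N\log P/\log\log P)$ operations, for $P$ between a constant and $N$. Precomputation is free, and neither the depth nor the constants of the algorithm are restricted. The bound extends to direct solvers with the same backward error. Formats with a fixed number of sparse factors, HODLR2D among them, need $NP^{\Omega(1)}$ entries. For $\log r$ and $1/z$ in the plane, and algorithms whose structure is determined by the quadtree, $P$ can be replaced by the number $p$ of digits, measured on the scale of neighboring interactions. For $1/z$ this determines the number of position-dependent multiplications up to a factor $\log\log p$. We also show that exact products with generic Cauchy and Vandermonde matrices take $\Omega(N\log N/\log\log N)$ linear operations at any depth.

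\smallskip\noindent
\textbf{Key words.} $N$-body problems, Hierarchical matrices, Fast multipole method, Lower bounds, Linear circuits
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the number of operations needed to apply a kernel matrix $K_{ij}=G(x_i,x_j)$ to a vector of charges. Such products form the inner loop of solvers for integral equations, interpolation and Gaussian process regression. Each fast method for them pays a price per particle for additional digits. We show that, on random particles, every linear method has to pay such a price. For the Coulomb field in the plane we come close to determining it.

The tree code~\cite{BH} and the Fast Multipole Method (FMM)~\cite{GR} brought the cost at fixed accuracy down to $\Oc(N\log N)$ and $\Oc(N)$. Hierarchical matrices~\cite{Hack} recast these ideas in terms of low-rank blocks. Kandappan, Gujjula and Ambikasaran~\cite{KGA} showed that boxes sharing a vertex can be compressed as well, and obtained the HODLR2D format, whose cost is $\Oc(rN\log N)$ for blocks of rank $r$. Versions in higher dimensions and with nested bases followed~\cite{KKA,KA}. Each new format raises the question of how much better the next one can be. Lower bounds on the ranks of blocks, such as those in~\cite{EZ}, do not answer it directly, because the cost per particle can be far below the rank. For the kernel $1/z$, fast polynomial arithmetic yields $p$ digits in $\Oc(N\log^2p)$ operations~\cite{PRT,RT}, although the expansions have order $p$.

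Lower bounds that do not refer to a format come from algebraic complexity. Morgenstern's bound~\cite{Mor} requires bounded constants. Strassen's $\Omega(N\log N)$ bound for evaluating a polynomial at $N$ points~\cite{Str73} charges for the work done on the points, so it says nothing about a product performed after an initialization phase. The closest result to ours is due to Shoup and Smolensky~\cite{SS}. They allow free precomputation and prove, for suitable points, that a circuit of depth $D$ for the Vandermonde matrix has size
\[
\Omega\Big(\frac{N\log N}{\log(2+D/\log N)}\Big),
\]
and size $\Omega(DN^{1+1/D})$ when $D$ is sublogarithmic. These bounds are for exact computation, and they become linear when $D$ is a power of $N$. The hardness results of~\cite{ACSS} allow errors, but are conditional and concern growing dimension. We know of no earlier unconditional superlinear bound for approximate $N$-body products in fixed dimension that allows free precomputation, arbitrary constants and arbitrary depth.

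Our setting is fixed by three choices.
\begin{enumerate}
\item The particles are independent and uniformly distributed. Fixed grids are not covered.
\item Any computation on the positions is free.
\item The algorithm acts on the charges by linear operations, in exact arithmetic.
\end{enumerate}

The proof applies the algorithm to only $k$ charge vectors. If the algorithm has $s$ constants, its possible outputs on these vectors fill a variety of degree at most $k^s$, \emph{whatever the depth}. When $s\le kN/4$, this gives a polynomial of degree less than $k$ in each variable that vanishes on the outputs to high order. On the other hand, a far-field block of numerical rank $k^k$ lets us choose charges whose $k$ potentials run through a whole $k\times\dots\times k$ grid as a target moves. The polynomial is then very unlikely to be small at the true potentials. Annihilating polynomials and degree bounds for the set of cheap objects go back to Strassen~\cite{Str74} and to Heintz and Sieveking~\cite{HS}; see also~\cite{Raz,KV}. Combining high-order vanishing with the Schwarz lemma is a standard device of transcendence theory.

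Section~\ref{sec2} defines the cost measures. Section~\ref{sec3} proves the general lower bounds, Section~\ref{sec4} treats quadtree based algorithms, and Section~\ref{sec5} compares both with upper bounds. The contributions are listed below; the first three hold with high probability.
\begin{itemize}
\item For analytic kernels satisfying a mild nondegeneracy condition, entrywise error $N^{-P}$ with $P_0\le P\le N$ costs $\Omega(N\log P/\log\log P)$ operations (Theorem~\ref{thm:main}). Extended sparse systems and direct solvers obey the same bound (Corollary~\ref{cor:full}).
\item Under the same assumptions, a product of a fixed number of sparse matrices needs $NP^{\Omega(1)}$ nonzero entries.
\item For $\log r$ and $1/z$ in the plane, quadtree based algorithms need $\Omega(N\log p/\log\log p)$ position-dependent multiplications for $p$ digits, $P_0\le p\le N$ (Theorem~\ref{thm:tree}). For $1/z$, $\Oc(N\log p)$ suffice.
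\item Generic Cauchy and Vandermonde matrices need $\Omega(N\log N/\log\log N)$ operations (Corollary~\ref{cor:exact}). This removes the dependence on depth in~\cite{SS}, at the expense of a factor $\log\log N$.
\end{itemize}

\section{Preliminaries}\label{sec2}

\subsection{Notations}
Matrices are complex, $\nnz(A)$ is the number of nonzero entries of $A$, and $\magn{A}_{\max}$ is the largest modulus of an entry. A \emph{box} is a closed cube in $\Rb^d$. A function is \emph{analytic} on a box, or on a product of boxes, if it extends holomorphically to a complex neighborhood. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on the kernel and the boxes and may change from line to line.

\subsection{Sparse representations}
\begin{definition}
The \textbf{size} of a matrix $M$ is the least value of $\nnz(A)$ over all invertible matrices $A$, of any order, such that $M$ is a submatrix of $A^{-1}$.
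\end{definition}

Size is unchanged by permuting rows or columns and does not increase on passing to a submatrix. Let $M$ be $N\times N$. Then $\size(M)\ge N$, and size bounds the following costs from below.
\begin{enumerate}
\item \emph{Linear algorithms.} Suppose $Mq$ is computed from $q$ in $g$ steps of the form $v=\alpha v'+\beta v''$, where $\alpha,\beta$ are constants and $v',v''$ are inputs or earlier results. Writing one equation for each input, step and output gives a unit triangular system. Hence $\size(M)\le 3g+3N$.
\item \emph{Extended sparse systems}, as in~\cite{HG,AD}. If $M=A_0+A_1A_2^{-1}A_3$, the equations $u=q$, $A_2v=A_3u$, $w=A_0u+A_1v$ show that $\size(M)\le 2N+\sum_i\nnz(A_i)$.
\item \emph{Direct solvers.} Suppose $M^{-1}=S_1A^{-1}S_2$, where $S_1$ and $S_2$ select rows and columns. Then $M$ is the lower right block of the inverse of $\left[\begin{smallmatrix}A&-S_2\\S_1&0\end{smallmatrix}\right]$. Hence
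\begin{equation}\label{eq:inverse}
\size(M)\le\size(M^{-1})+2N\le3\size(M^{-1}).
\end{equation}
\end{enumerate}
A HODLR, HODLR2D or $\mathcal H$-matrix is a sum of blocks $U_iV_i^T$, with $V_i$ an identity for the dense blocks. It is therefore a product $[U_1\ U_2\ \cdots][V_1\ V_2\ \cdots]^T$ of two sparse matrices, which have at most twice as many nonzero entries as the format stores.

\subsection{Templates}
We next separate the structure of an algorithm from its precomputed numbers. The resulting form is known in control theory as a linear fractional transformation.

\begin{definition}
A \textbf{template} with $s$ parameters is a quadruple of matrices $F_0,F_1,F_2,F_3$, with $F_2$ of order $s$. It \textbf{represents} the matrices
\[
M(\theta)=F_0+F_1\Theta(I-F_2\Theta)^{-1}F_3,\qquad\Theta=\diag(\theta),
\]
for all $\theta\in\Cb^s$ such that $I-F_2\Theta$ is invertible.
\end{definition}

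A computation made of arbitrary fixed linear maps and $s$ multiplications by adjustable numbers is a template with $F_2$ strictly lower triangular. A number used twice counts as two parameters. Selecting rows, transposing, or multiplying by a fixed matrix gives a template with the same $s$.

\begin{lemma}\label{lem:count}
For each integer $s\ge N$ there is a list of at most $s^{4s}$ templates with $s$ parameters such that every $N\times N$ matrix of size at most $s$ is represented by one of them.
\end{lemma}
\begin{proof}
Let $M$ be a submatrix of $A^{-1}$ with $\nnz(A)\le s$. Since $\det A\ne0$, we can permute the columns so that the diagonal of $A$ has no zeros. Then $\nnz(I-A)\le s$. Append an identity block so that $A$ has order $s$. Now $I-A=S_1\Theta S_2$, where the $s$ columns of $S_1$ and the $s$ rows of $S_2$ are coordinate vectors. We have $\det(I-S_2S_1\Theta)=\det A\ne0$ and
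\[
A^{-1}=I+S_1\Theta(I-S_2S_1\Theta)^{-1}S_2 .
\]
There are $s^{2s}$ choices of $S_1,S_2$, and at most $s^{2N}$ ordered choices of the rows and columns forming $M$.
\end{proof}

\subsection{Kernels}
A kernel of finite rank costs $\Oc(1)$ operations per particle at every precision. We exclude such kernels in a quantitative way.

\begin{definition}
A kernel $G$, analytic on a product of boxes $B_1\times B_2$, is \textbf{nondegenerate} if there is a $C$ such that for every $m\ge2$ some points $\xi_1,\dots,\xi_m\in B_1$ and $\eta_1,\dots,\eta_m\in B_2$ satisfy $\abs{\det[G(\xi_i,\eta_j)]}\ge\exp(-m^C)$.
\end{definition}

\begin{lemma}\label{lem:kernels}
Let $r=\abs{x-y}$ and $\alpha,\kappa>0$. On any two disjoint boxes, the kernels
\[
\log r,\qquad r^{-\alpha},\qquad r^2\log r,\qquad e^{i\kappa r}/r,\qquad H_0^{(1)}(\kappa r)
\]
are nondegenerate. So is the planar kernel $1/z$, where $z=x-y\in\Cb$.
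\end{lemma}
\begin{proof}
On the line through the two centers, choose $\xi_a\in B_1$ for $0\le a<m+3$ and $\eta_b\in B_2$ for $0\le b<m$, with $\abs{\xi_a-\eta_b}=r_0+(a+b)h$. Here $r_0$ is the distance between the centers and $h=c/m$. On these points each kernel is a nonzero constant times $g(r)$ or $e^{i\kappa r}g(r)$, where for some $j\le3$
\[
(-1)^jg^{(j)}(r)=\int_0^\infty e^{-tr}w(t)\,dt,\qquad \operatorname{Re}w>0 .
\]
For $r^{-\alpha}$ take $j=0$ and $w=t^{\alpha-1}$; the case $\alpha=1$ covers $1/z$ and $e^{i\kappa r}/r$. For $\log r$ and $r^2\log r$ take $w=1$, with $j=1$ and $j=3$. For the Hankel function take $j=0$ and $w=(t(t-2i\kappa))^{-1/2}$.

The factor $e^{i\kappa r}$ multiplies rows and columns by numbers of modulus one and can be dropped. Taking $j$th differences in $a$ gives the $m\times m$ matrix
\[
H_{ab}=\int_0^\infty e^{-t(r_0+(a+b)h)}\Big(\frac{1-e^{-th}}{t}\Big)^jw(t)\,dt .
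\]
Therefore
\[
\operatorname{Re}(u^*Hu)\ge ch^j\int_1^2\Big|\sum_au_ae^{-tah}\Big|^2dt\ge e^{-Cm\log m}\magn{u}_2^2 .
\]
For the last step, $e^{-th}$ ranges over a subinterval of $[0,1]$ of length at least $c/m$, and the orthonormal Legendre polynomials of degree less than $m$ on that interval have coefficients at most $(Cm)^m$. So the smallest singular value of $[G(\xi_a,\eta_b)]$ is at least $e^{-Cm\log m}$. By the Cauchy--Binet formula, some $m\times m$ minor has modulus at least $e^{-Cm^2\log m}$.
\end{proof}

\section{Growth of the cost with precision}\label{sec3}

\subsection{Equations satisfied by a template}
The degree of an affine algebraic set is the sum of the degrees of its irreducible components. We use three known facts.
\begin{enumerate}[(a)]
\item B\'ezout's inequality: $\deg(V\cap V')\le\deg V\cdot\deg V'$~\cite{Heintz}.
\item The $2\times k$ matrices of rank at most one form a variety of degree $k$, the cone over the Segre variety $\mathbb P^1\times\mathbb P^{k-1}$.
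\item Chardin's bound~\cite{Chardin}: if $V$ is irreducible of dimension $v$, the restrictions to $V$ of the polynomials of degree at most $T$ form a space of dimension at most $\deg V\cdot\binom{T+v}{v}$.
\end{enumerate}

\begin{lemma}[Few columns give small degree]\label{lem:hilbert}
Let $M(\theta)$ be a template with $s$ parameters for $n\times k$ matrices. As $\Phi$ ranges over the polynomials of degree at most $T$ in $nk$ variables, the functions $\theta\mapsto\Phi(M(\theta))$ form a space of dimension at most $k^s\binom{T+s}{s}$.
\end{lemma}
\begin{proof}
Let $U(\theta),W(\theta)\in\Cb^{s\times k}$ be the unique solution of
\begin{equation}\label{eq:UW}
U=\Theta W,\qquad W=F_2U+F_3 .
\end{equation}
Let $V$ be the Zariski closure of the set of pairs $(U(\theta),W(\theta))$. It is irreducible, of dimension at most $s$. Since $M(\theta)=F_0+F_1U(\theta)$ is an affine function of $U(\theta)$, by (c) it suffices to show that $\deg V\le k^s$.

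Write $U_e,W_e$ for the $e$th rows, and call $e$ \emph{idle} if $W_e(\theta)$ vanishes for all $\theta$. Let $Z$ be the set of pairs $(U,W)$ such that $W=F_2U+F_3$, $U_e=0$ for idle $e$, and $U_e,W_e$ are linearly dependent for the other $e$. Then $V\subset Z$, and $\deg Z\le k^s$ by (a) and (b). We show that $V$ is a component of $Z$.

Consider a polydisc about $0$ on which $I-F_2\Theta$ is invertible. Choose $\theta^0$ in it with $W_e(\theta^0)\ne0$ for every $e$ that is not idle. Setting the idle coordinates of $\theta^0$ to zero does not change the solution of \eqref{eq:UW}, so we may assume that they are zero. Let $(U,W)\in Z$ be close to $(U(\theta^0),W(\theta^0))$. If $e$ is not idle, then $W_e\neq0$, so $U_e=\theta_eW_e$ with $\theta_e$ close to $\theta^0_e$. If $e$ is idle, the same equation holds with $\theta_e=0$. Hence $(U,W)=(U(\theta),W(\theta))\in V$. A component of $Z$ that contains $V$ thus has a nonempty Euclidean open subset inside $V$, and so equals $V$.
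\end{proof}

We write $\magn{\Phi}$ for the largest modulus of a coefficient of a polynomial $\Phi$.

\begin{lemma}\label{lem:aux}
Let $k\ge10$, and fix a template for $n\times k$ matrices with $s\le kn/4$ parameters. There is a polynomial $\Phi$ in the $nk$ entries, of degree less than $k$ in each entry and with $\magn{\Phi}=1$, that vanishes to order at least $n$ at every matrix represented by the template.
\end{lemma}
\begin{proof}
There are $k^{kn}$ unknown coefficients, and $\Phi$ has total degree at most $T=k^2n$. The number of partial derivatives of order less than $n$ is at most
\[
\binom{kn+n}{n}\le(e(k+1))^n\le(3/2)^{kn}.
\]
The function $s\mapsto(e(T+s)/s)^s$ is increasing and bounds $\binom{T+s}{s}$. So by Lemma~\ref{lem:hilbert}, the vanishing of one derivative on all represented matrices amounts to at most
\[
k^s\binom{T+s}{s}\le\big(ek(4k+1)\big)^{kn/4}\le(2\sqrt k)^{kn}
\]
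homogeneous linear conditions. In all there are at most $(3\sqrt k)^{kn}<k^{kn}$ conditions, so a nonzero solution exists.
\end{proof}

\subsection{Small values of analytic functions}
\begin{definition}
Let $L\ge1$. A family of random variables $\phi_1,\dots,\phi_m$ is \textbf{$L$-spread} if $\abs{\phi_j}\le e^L$ for all $j$ and
\[
\Eb\Big|\sum_ju_j\phi_j\Big|^{-1/L}\le2\magn{u}_\infty^{-1/L}\qquad\text{for all }u\in\Cb^m\setminus\{0\}.
\]
\end{definition}
By Jensen's inequality, the property persists when $L$ is increased. The next lemma is a form of Cartan's classical estimate.

\begin{lemma}\label{lem:cartan}
Let $B$ be a box, $\rho>0$ and $\Lambda\ge m$. Let $\phi_1,\dots,\phi_m$ be holomorphic and bounded by $e^\Lambda$ on the $\rho$-neighborhood of $B$ in $\Cb^d$. Suppose $\abs{\det[\phi_j(\xi_i)]}\ge e^{-\Lambda}$ for some $\xi_1,\dots,\xi_m\in B$. If $x$ is uniform in $B$, the family $\phi_j(x)$ is $Cm\Lambda$-spread, with $C$ depending only on $B$ and $\rho$.
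\end{lemma}
\begin{proof}
Let $f=\sum u_j\phi_j$ with $\magn{u}_\infty=1$, and put $A=2m\Lambda$. Then $\abs f\le e^A$ on the neighborhood. Cramer's rule gives $1\le m!\,e^{m\Lambda}\max_i\abs{f(\xi_i)}$, so $\abs{f(\xi)}\ge e^{-A}$ at some $\xi\in B$.

Fix $\zeta\in\partial B$ and put $g(\tau)=f(\xi+\tau(\zeta-\xi))$. Let $\Omega$ and $\Omega'$ be the complex neighborhoods of $[0,1]$ of radii $\rho/\diam B$ and $\rho/(2\diam B)$. The function $v=A-\log\abs g$ is nonnegative and superharmonic on $\Omega$, and $v(0)\le2A$. By the Riesz decomposition, $v$ is a nonnegative harmonic function plus the sum of the Green functions $\Gamma_\Omega(\cdot,z)$ over the zeros $z$ of $g$.

Since $\Gamma_\Omega(0,z)\ge c$ for $z\in\Omega'$, the zeros $z_1,\dots,z_J$ in $\Omega'$ number $J\le C_1A$. The rest of $v$ is nonnegative and harmonic in $\Omega'$, so it is at most $CA$ on $[0,1]$ by Harnack's inequality. Also $\Gamma_\Omega(\tau,z)\le\log(\diam\Omega/\abs{\tau-z})$. Hence
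\[
\abs{g(\tau)}^{-1}\le e^{CA}\prod_{j=1}^J\max\{1,\abs{\tau-z_j}^{-1}\},\qquad0\le\tau\le1 .
\]
Put $\nu=1/(2C_1A)$. Since $J\nu\le1/2$, H\"older's inequality gives $\int_0^1\abs g^{-\nu}d\tau\le C$.

A uniform point of $B$ has the form $\xi+\tau(\zeta-\xi)$, where $\zeta\in\partial B$ is random and $\tau$ is independent of $\zeta$, with density $d\cdot\tau^{d-1}\le d$. Thus $\Eb\abs{f(x)}^{-\nu}\le C$. By Jensen's inequality, dividing $\nu$ by a constant reduces this bound to $2$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $(\phi_{ij})_j$, for $i=1,\dots,n$, be independent $L$-spread families. Let
\[
\Psi=\sum u_{j_1\dots j_n}\phi_{1j_1}\cdots\phi_{nj_n},\qquad\magn{u}_\infty=1.
\]
Then $\Pr(\abs\Psi\le t)\le2^nt^{1/L}$ for all $t>0$.
\end{lemma}
\begin{proof}
Write $\Psi=\sum_j\Psi_j\phi_{nj}$, and choose $j_0$ such that $\Psi_{j_0}$ has a coefficient of modulus one. Integrating over the last family gives $\Eb\abs\Psi^{-1/L}\le2\,\Eb\abs{\Psi_{j_0}}^{-1/L}$. By induction $\Eb\abs\Psi^{-1/L}\le2^n$. Now apply Markov's inequality.
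\end{proof}

The \emph{monomials} of a vector $y\in\Cb^k$ are the $k^k$ products $y^\beta=y_1^{\beta_1}\cdots y_k^{\beta_k}$ with $0\le\beta_a<k$.

\begin{lemma}[One template is unlikely to fit]\label{lem:core}
Let $k\ge10$. Let $Y$ be a random $n\times k$ matrix with independent rows, and suppose the monomials of each row are $L$-spread. Fix a template with at most $kn/4$ parameters. For $\delta>0$, the probability that it represents some $\tilde Y$ with
\[
\frac1{nk}\sum_{i,a}\abs{\tilde Y_{ia}-Y_{ia}}\le\delta
\]
is at most $\big(e^{2k^2}\delta^{1/L}\big)^n$.
\end{lemma}
\begin{proof}
We may assume $\delta<1$. Let $\Phi$ be given by Lemma~\ref{lem:aux}; it does not depend on $Y$. Suppose $\tilde Y$ exists, and put $E=\tilde Y-Y$. The polynomial $\psi(z)=\Phi(Y+zE)$ vanishes to order at least $n$ at $z=1$. On the circle $\abs z=1/\delta$, the arithmetic-geometric mean inequality gives
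\[
\abs{\psi(z)}\le k^{kn}\prod_{i,a}\big(e^L+\abs{E_{ia}}/\delta\big)^k\le k^{kn}(2e^L)^{k^2n}.
\]
By Jensen's formula, $\abs{\Phi(Y)}=\abs{\psi(0)}\le\big(k^k(2e^L)^{k^2}\delta\big)^n$. By Lemma~\ref{lem:tensor}, this has probability at most $\big(2k^k(2e)^{k^2}\delta^{1/L}\big)^n$. Finally, $2k^k(2e)^{k^2}\le e^{2k^2}$ for $k\ge10$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $G$ be nondegenerate on $B_1\times B_2$ and $m\ge2$. There are $\xi_1,\dots,\xi_m\in B_1$ with the following property. If $y_1,\dots,y_m$ are independent and uniform in $B_2$, then with probability at least $1/2$ the matrix $H=[G(\xi_i,y_j)]$ satisfies
\begin{equation}\label{eq:good}
\abs{\det H}\ge\exp(-m^C),\qquad\magn{H^{-1}}_{\max}\le\exp(m^C).
\end{equation}
\end{lemma}
\begin{proof}
Take the $\xi_i$ from the definition of nondegeneracy. By Lemma~\ref{lem:cartan}, for each $j$ the family $(G(\xi_i,y_j))_i$ is $L$-spread with $L=m^C$. Apply Lemma~\ref{lem:tensor} to the expansion of $\det H$ over permutations. It gives $\abs{\det H}>2^{-(m+1)L}$ with probability at least $1/2$. Cramer's rule then bounds $H^{-1}$.
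\end{proof}
A group of $m$ sources satisfying \eqref{eq:good} will be called \emph{good}.

\subsection{Lower bounds}
\begin{theorem}[Cost of a far-field interaction]\label{thm:main}
Let $G$ be nondegenerate on $B_1\times B_2$. There are $c,P_0>0$ such that the following holds for $P_0\le P\le N$. Let $x_1,\dots,x_N\in B_1$ and $y_1,\dots,y_N\in B_2$ be independent and uniform, and let $K_{ij}=G(x_i,y_j)$. With probability at least $1-e^{-c\sqrt N}$, every matrix $\tilde K$ with $\magn{\tilde K-K}_{\max}\le N^{-P}$ has the following properties.
\begin{enumerate}[(i)]
\item $\size(\tilde K)\ge cN\dfrac{\log P}{\log\log P}$.
\item If $\tilde K=A_1\cdots A_D$ with $D\le c\log P$, then $\sum_l\nnz(A_l)\ge cDNP^{c/D}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma\in(0,1/2]$ be a small constant. The constants $C$ below do not depend on $\gamma$, and $P_0$ is chosen last. In each part we use an integer $m\le P^\gamma\le\sqrt N$. The sources contain $\lfloor\sqrt N\rfloor$ disjoint groups of $m$, and one of them is good except with probability $2^{-\lfloor\sqrt N\rfloor}$. We condition on the sources and fix a good group, with matrix $H$.

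\smallskip\noindent(i) Let $k$ be the largest integer with $m=k^k\le P^\gamma$. For $P_0$ large, $k\ge10$ and $k\ge c\log P/\log\log P$. Let $R$ be the $m\times k$ matrix whose rows are all the $k$-tuples of $k$th roots of unity. Define $Q\in\Cb^{N\times k}$ to be $H^{-1}R$ on the good group and zero elsewhere. The potentials of these $k$ charge vectors are
\[
f(x)=(f_1(x),\dots,f_k(x)),\qquad f_a(x)=\sum_jG(x,y_j)Q_{ja}.
\]
By construction, $f(\xi_i)$ is the $i$th row of $R$. Hence $[f(\xi_i)^\beta]$ is the Fourier matrix of the group $(\mathbb Z/k\mathbb Z)^k$, whose determinant has modulus $m^{m/2}\ge1$. The monomials of $f$ are bounded by $\exp(m^C)$ on a fixed complex neighborhood of $B_1$.

The matrix $Y=KQ$ has independent rows $f(x_i)$. By Lemma~\ref{lem:cartan}, the monomials of each row are $L$-spread with $L=m^C$. Enlarging $C$, we also have $\magn{\tilde KQ-Y}_{\max}\le e^LN^{-P}$.

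Let $s=\lfloor kN/4\rfloor$. If $\size(\tilde K)\le s$, then by Lemma~\ref{lem:count} the matrix $\tilde KQ$ is represented by one of $s^{4s}\le N^{2kN}$ templates, which do not depend on the targets. By Lemma~\ref{lem:core}, such a $\tilde K$ exists with probability at most
\[
\big(N^{2k}\,e^{2k^2+1}\,N^{-P/L}\big)^N .
\]
For $\gamma$ small, $P/L\ge m^{1/\gamma-C}\ge m\ge2k^2+2k+2$. The probability is then at most $e^{-N}$.

\smallskip\noindent(ii) We replace Lemma~\ref{lem:hilbert} by a count of monomials, as in~\cite{SS}. Take $m=\lfloor P^\gamma\rfloor$ and let $Y$ consist of the $m$ columns of $K$ in the good group. By Lemma~\ref{lem:cartan} and \eqref{eq:good}, the entries of each row of $Y$ are $L$-spread with $L=m^C$. For $D\le c\log P$ we have $m^{1/(2D)}\ge12$. Put
\[
s=\lfloor DNm^{1/(2D)}/12\rfloor,\qquad\text{so that}\quad DN\le s\le mN .
\]
Suppose the factors have at most $s$ nonzero entries in all. We may assume that their inner dimensions equal $s$. There are then at most $(Ds^2)^s\le N^{6mN}$ choices for the positions of these entries. Fix one. The entries of the product are polynomials of degree at most $D$ in $s$ variables.

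The products $\prod_{i=1}^NY_{ia_i}$ span a space of polynomials of dimension $m^N$. We look for $\Phi$ in this space that vanishes to order at least $N/2$ at the $m$ selected columns of every product with the fixed pattern. Only derivatives involving at most one variable from each row matter, and at most $2^Nm^{N/2}$ of these have order less than $N/2$. Each imposes at most
\[
\binom{s+DN}{DN}\le\Big(e\Big(1+\frac s{DN}\Big)\Big)^{DN}\le(e/6)^{DN}m^{N/2}
\]
linear conditions. Since $2e/6<1$, a solution with $\magn\Phi=1$ exists.

If a product with this pattern is within $N^{-P}$ of $K$, then Jensen's formula on the circle of radius $N^P$, used as in Lemma~\ref{lem:core}, gives $\abs{\Phi(Y)}\le(2me^LN^{-P/2})^N$. By Lemma~\ref{lem:tensor}, this happens for some pattern with probability at most
\[
\big(N^{6m}\cdot4em\cdot N^{-P/(2L)}\big)^N .
\]
For $\gamma$ small, $P/L\ge m^2$, and this is at most $e^{-N}$. Summing over the at most $\log N$ values of $D$ completes the proof.
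\end{proof}

\begin{corollary}\label{cor:full}
Let $G$ be one of the kernels of Lemma~\ref{lem:kernels}. Theorem~\ref{thm:main} also holds when $B_1$ and $B_2$ share a vertex or an edge, and when $K$ is the full matrix of $N$ independent uniform particles in one box, with any diagonal. In all cases, if $\tilde K$ is invertible, the bound in \textup{(i)} holds for $\size(\tilde K^{-1})$ as well.
\end{corollary}
\begin{proof}
Fix disjoint sub-boxes for the targets and the sources. Except with probability $e^{-cN}$, each contains at least $N'=\lceil cN\rceil$ particles. Given which particles lie in which sub-box, these are independent and uniform. Apply the theorem to an $N'\times N'$ submatrix, with $\min\{P,N'\}$ in place of $P$. The last assertion follows from \eqref{eq:inverse}.
\end{proof}

Since an algorithm with $g$ steps has $g\ge\size/3-N$, these are also lower bounds on operation counts, once $P_0$ is large enough.

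\begin{corollary}[Exact products]\label{cor:exact}
Let $\phi_1,\dots,\phi_N$ be linearly independent analytic functions on a box $B$. Let $k\ge10$ and $k^k\le N$. For almost all $(x_1,\dots,x_N)\in B^N$, the matrix $[\phi_j(x_i)]$ has size greater than $kN/4$. In particular, generic Vandermonde, Cauchy and nonuniform Fourier matrices have size at least $(\frac14-o(1))N\log N/\log\log N$.
\end{corollary}
\begin{proof}
Let $m=k^k$. By linear independence, $H=[\phi_j(\xi_i)]_{i,j\le m}$ is invertible for some $\xi_i\in B$. Define $Q$ as in the proof of Theorem~\ref{thm:main}(i). The monomials of the potentials are $L$-spread for some finite $L$. Letting $\delta\to0$ in Lemma~\ref{lem:core}, each of the finitely many templates of Lemma~\ref{lem:count}, with $s=\lfloor kN/4\rfloor$, represents the matrix with probability zero.
\end{proof}

\section{Quadtree based algorithms in \texorpdfstring{$2$}{2}D}\label{sec4}

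Theorem~\ref{thm:main} takes effect only when the number of digits exceeds a constant multiple of $\log N$. The factor $\log N$ pays for the choice of an arbitrary sparsity pattern. Algorithms such as HODLR2D and the FMM derive their pattern from a tree. For them we can remove this factor by using the near field.

Let $z_1,\dots,z_N$ be independent and uniform in the square $[0,\sqrt N]^2\subset\Cb$, so that the particles have unit density. Let $K_{ii}=0$, and for $i\ne j$ let either $K_{ij}=\log\abs{z_i-z_j}$ or $K_{ij}=1/(z_i-z_j)$. The boxes at level $\lceil\log_4N\rceil$ of the balanced quadtree have side in $(1/2,1]$. Let $\Tc$ record which of these boxes contains each particle.

\begin{definition}
Let $b\ge1$. A \textbf{quadtree scheme} with $b$ bits per particle assigns to each value of $\Tc$ a list of at most $2^{bN}$ templates. It \textbf{attains $p$ digits at cost $s$} on a configuration if a listed template with at most $s$ parameters represents a matrix $\tilde K$ with
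\begin{equation}\label{eq:frob}
\magn{\tilde K-K}_F\le e^{-p}\sqrt N .
\end{equation}
\end{definition}

Condition \eqref{eq:frob} says that random charges $\pm1$ give potentials with root mean square error at most $e^{-p}$. It follows from $\magn{\tilde K-K}_2\le e^{-p}$. Only multiplications by position-dependent numbers are counted, so FFTs and translation operators are free.

The extra bits allow adaptive ranks. On a balanced quadtree no deeper than $\Tc$, with interaction lists of bounded length, the ranks of all blocks can be recorded in $\Oc\big(\sum_l4^l\log(2+N/4^l)\big)=\Oc(N)$ bits. Thus HODLR2D on such a tree is a quadtree scheme with $b=\Oc(1)$, however its blocks are compressed.

\begin{theorem}[Cost of quadtree schemes]\label{thm:tree}
There are absolute constants $c,P_0>0$ such that the following holds for both kernels. Fix a quadtree scheme with $b$ bits per particle, and let $P_0\le p/b\le N$. With probability at least $1-e^{-c\sqrt N}$, the scheme does not attain $p$ digits at cost
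\[
cN\frac{\log(p/b)}{\log\log(p/b)} .
\]
\end{theorem}
\begin{proof}
Let $\gamma\in(0,1/4]$ be small; again $C$ does not depend on $\gamma$. Let $k$ be the largest integer with $m=k^k\le(p/b)^\gamma$. We may assume $k\ge10$. Put $m'=m+6$. We show that the cost exceeds $kN/20000$.

\smallskip\noindent\emph{Step 1: sources and targets.}
Take the level of the quadtree whose boxes have side $w$ with $2m'\le w^2<8m'$. Group these boxes into $M=N/(16w^2)$ \emph{cells}, each a $4\times4$ array. In each cell, the lower left box is the source box, and its translate by $(2w,2w)$ is the target box. Every target box is at distance at least $w$ from every source box.

Call a cell \emph{full} if both boxes contain at least $m'$ particles. By Chebyshev's inequality this has probability at least $3/4$. Moving one particle changes the number of full cells by at most one. By the bounded differences inequality, at least $M/2$ cells are full, except with probability $e^{-cM^2/N}\le e^{-c\sqrt N}$.

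Condition on the assignment of particles to boxes of side $w$. The particles are now independent and uniform in their boxes. The record $\Tc$ can take at most $(4w^2)^N$ values, so the scheme uses a fixed list of at most $(2^b\cdot32m')^N$ templates.

In each full cell, take the first $m'$ particles of the source box as sources and the first $m$ of the target box as targets. After translation and division by $w$, the two boxes are $B_2=[0,1]^2$ and $B_1=[2,3]^2$. Apply Lemma~\ref{lem:good} with $m'$, and call a full cell \emph{good} if its sources are good. Except with probability $e^{-cM}$, at least $M/8$ cells are good. Condition on all particles other than the targets.

We measure lengths in units of $w$ in Steps 2 and 3. All charge vectors below sum to zero. So this change of unit leaves logarithmic potentials unchanged and multiplies the others by $w$, a factor absorbed by the bounds $\exp(m^C)$.

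\smallskip\noindent\emph{Step 2: charges with a decaying field.}
Fix a good cell $\sigma$, with matrix $H$. The charge vectors on its sources that annihilate all polynomials of degree at most two form a space of dimension at least $m$. Choose an $m$-dimensional subspace of its image under $H$. In an $m'\times m$ basis matrix of this subspace, choose $m$ rows whose determinant has maximal modulus. By Cramer's rule, any values of modulus one on these $m$ coordinates are attained by a vector of the subspace with all entries at most $m$ in modulus.

We thus obtain $k$ charge vectors $Q_\sigma\in\Cb^{N\times k}$, supported on the sources of $\sigma$, with entries at most $\exp(m^C)$ and vanishing moments up to degree two. Their potential $f_\sigma$ takes each $k$-tuple $\omega$ of $k$th roots of unity as its value at a point $\xi_{\sigma,\omega}$ of the target box.

Let $\lambda_\sigma$ be independent and uniform on the unit circle. Put $Q=\sum\lambda_\sigma Q_\sigma$ and $f=\sum\lambda_\sigma f_\sigma$, summing over the good cells. Consider the complex $\frac1{10}$-neighborhood of a target box at distance $t\ge1$ from the source box of $\sigma$. The third derivatives of the kernel in the source variable are $\Oc(t^{-3})$ there, so Taylor's theorem gives $\abs{f_\sigma}\le\exp(m^C)t^{-3}$. Since $t^{-3}$ is summable over a planar lattice, $\abs f\le\exp(m^C)$ on the neighborhood of every target box, uniformly in $N$ and $\lambda$.

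\smallskip\noindent\emph{Step 3: the other cells do little harm.}
For a good cell $\sigma$, let
\[
D_\sigma=\det[f(\xi_{\sigma,\omega})^\beta]_{\omega,\beta}.
\]
Choose $\Lambda=m^C$ such that $e^\Lambda$ bounds both $\abs{D_\sigma}$ and the monomials of $f$ on these neighborhoods. We have $f(\xi_{\sigma,\omega})=\lambda_\sigma\omega+g_\omega$, where $g_\omega$ does not depend on $\lambda_\sigma$. So $D_\sigma$ is a polynomial in $\lambda_\sigma$ with leading coefficient $\det[\omega^\beta]$, of modulus at least one. Jensen's formula gives $\Eb\log\abs{D_\sigma}\ge0$. Hence $\abs{D_\sigma}\ge e^{-\Lambda}$ with probability at least $1/2$. Call $\sigma$ \emph{useful} in that case.

With probability at least $1/3$, at least a quarter of the good cells are useful. Call $\lambda$ \emph{favorable} if so. This notion does not involve the targets. For favorable $\lambda$, the useful cells contain $n\ge mM/32\ge N/5000$ targets. Let $Y$ consist of the corresponding rows of $KQ$. These rows are independent, and by Lemma~\ref{lem:cartan} the monomials of each are $L$-spread with $L=m^C$.

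\smallskip\noindent\emph{Step 4: conclusion.}
Let $\mathcal E$ be the event, depending only on the targets, that a listed template with at most $kN/20000$ parameters represents some $\tilde K$ satisfying \eqref{eq:frob}. Fix targets in $\mathcal E$ and such a $\tilde K$. The $Q_\sigma$ have disjoint supports, so
\[
\Eb_\lambda\magn{(\tilde K-K)Q}_F^2=\sum_\sigma\magn{(\tilde K-K)Q_\sigma}_F^2\le\exp(m^C)e^{-2p}N .
\]
With probability at least $1/3-1/6$, the vector $\lambda$ is favorable and $\magn{(\tilde K-K)Q}_F^2$ is at most six times this bound. After enlarging $L=m^C$, the selected rows of $\tilde KQ$ then differ from $Y$ by at most $e^{L-p}$ in the mean.

Now exchange the order of integration over $\lambda$ and the targets. Since $kN/20000\le kn/4$, Lemma~\ref{lem:core} applies for each favorable $\lambda$ and each of these templates. For $\gamma$ small we have $p/L\ge bm^2$, and therefore
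\[
\Pr(\mathcal E)\le6\,(2^b\cdot32m')^N\big(e^{2k^2+1-p/L}\big)^{N/5000}\le e^{-N}.\qedhere
\]
\end{proof}

For example, entrywise error $1/N$ implies \eqref{eq:frob} with $p=\frac12\log N$. At this accuracy, a quadtree scheme with $b=\Oc(1)$ already costs $\Omega(N\log\log N/\log\log\log N)$.

\section{Comparison with upper bounds}\label{sec5}

The following constructions use the ideas of~\cite{Ger,PRT,RT}. We include them to check the costs in our measures, and make no claim about their numerical stability.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}[(i)]
\item For the kernel $1/z$ and $4\le p\le N$, there is a quadtree scheme, with one template for each value of $\Tc$, that attains $p$ digits at cost $\Oc(N\log p)$ with probability $1-\Oc(1/N)$.
\item Let $K$ be the matrix of $\log r$ or $1/z$ between any $N$ targets and $N$ sources in two fixed disjoint squares. For $N$ large and $2\le P\le N^{1/4}$, there is a $\tilde K$ with $\magn{\tilde K-K}_{\max}\le N^{-P}$ and $\size(\tilde K)=\Oc(N\log^2P)$.
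\end{enumerate}
\end{theorem}
\begin{proof}
We recall some fast polynomial arithmetic~\cite[Chapters 8--10]{GG}. In degree $\Oc(n)$, multiplication by a precomputed polynomial is an FFT, a diagonal matrix and an inverse FFT. Reduction modulo a precomputed monic polynomial takes two such products. So a remainder tree evaluates a polynomial of degree less than $n$ at $n$ points with $\Oc(n\log n)$ parameters and $\Oc(n\log^2n)$ operations. Its transpose computes the first $n$ moments of $n$ charges at the same cost.

The same cost suffices for an exact Cauchy product~\cite{Ger}. Put $\pi(z)=\prod_j(z-z_j)$, form $a(z)=\sum_jq_j\pi(z)/(z-z_j)$ by a product tree, and use
\[
\sum_{j\ne i}\frac{q_j}{z_i-z_j}=\frac{a'(z_i)-\frac12q_i\pi''(z_i)}{\pi'(z_i)} .
\]

\smallskip\noindent(i) Take the level whose boxes have side $w$ with $p/4<w^2\le p$, and let $n_B$ be the number of particles in box $B$. The events that two given particles share a box are pairwise independent. By Chebyshev's inequality, $\sum_Bn_B^2\le3Np$ with probability $1-\Oc(1/N)$.

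Compute the interactions within a box and between touching boxes exactly. For two other boxes, let $\Delta$ be the difference of the centers, so that $\abs\Delta\ge2w$, and let $u,u'$ be the offsets of two particles from these centers. Truncate the series
\[
\frac1{\Delta+u-u'}=\sum_{j\ge0}\frac{(u'-u)^j}{\Delta^{j+1}}
\]
after $\ell$ terms. The error is at most $C(\sqrt2w/\abs\Delta)^\ell$. Using $2n_Bn_{B'}\le n_B^2+n_{B'}^2$, we get $\magn{\tilde K-K}_F^2\le C2^{-\ell}Np$. So \eqref{eq:frob} holds with $\ell=\lceil Cp\rceil$.

The far field consists of $\ell$ moments per box, a fixed linear map, and one polynomial per box to be evaluated at its particles. Let $t_B$ be $\ell$ plus the number of particles in $B$ and its neighbors. Then $\sum t_B=\Oc(N)$ and $\sum t_B^2=\Oc(Np)$. Since $t\log t\le t\log p+t^2/p$, the number of parameters is $\Oc(\sum t_B\log t_B)=\Oc(N\log p)$.

\smallskip\noindent(ii) Divide each square into $\lceil N^{1/8}\rceil^2$ equal subsquares. Expansions about their centers with $\ell=\lceil CP\rceil$ terms have error at most $N^{-P}$. For $\log r$, use one series in $u-u'$ and one in its conjugate. The map from moments to local coefficients has $\Oc(N^{1/2}P^2)=\Oc(N)$ entries. Split the particles of each subsquare into groups of at most $\ell$. There are $\Oc(N/\ell+N^{1/4})$ groups, and each costs $\Oc(\ell\log^2\ell)$ operations.
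\end{proof}

\subsection{Inferences}
Table~\ref{tab} collects the two cases in which the bounds are close. The first row shows that $P$, and not the number of digits $P\log N$, is the right parameter in Theorem~\ref{thm:main}(i). Comparing it with part (ii) of that theorem also separates the formats. On the same far-field block, any format with two sparse factors pays a power of $P$ per particle, while an unrestricted one pays $\Oc(\log^2P)$.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Matrix & Cost per particle & Lower bound & Upper bound\\
\midrule
Far-field block, $\log r$ or $1/z$ & size & $\log P/\log\log P$ & $\log^2P$\\
Full matrix, $1/z$ & quadtree scheme & $\log p/\log\log p$ & $\log p$\\
\bottomrule
\end{tabular}
\medskip
\caption{Bounds for random particles in the plane, up to constant factors, for $P_0\le P\le N^{1/4}$, $P_0\le p\le N$ and $b=1$.}
\label{tab}
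\end{table}

\section{Conclusion}
For random particles and nondegenerate analytic kernels, no linear algorithm has a cost per particle that stays bounded as $N$ and the accuracy exponent $P$ grow. The reason is that a few charge vectors already expose the cost, and on a few vectors the depth of an algorithm does not help it. For quadtree schemes and the planar Coulomb field, the number of position-dependent multiplications is $N\log p$ up to a factor $\Oc(\log\log p)$.

The results are asymptotic, and the constant $P_0$ given by the proofs is far beyond machine precision. We have not removed the $\log\log$ factor, and for the full matrices of $\log r$ and $1/r$ we have no nearly matching upper bound. It also remains open whether Theorem~\ref{thm:tree} holds for arbitrary sparsity patterns, and whether either lower bound holds on a fixed grid.

\begin{thebibliography}{99}
\bibitem{ACSS} J. Alman, T. Chu, A. Schild and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, Proc. FOCS, 2020.
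\bibitem{AD} S. Ambikasaran and E. Darve, The inverse fast multipole method, arXiv:1407.1572.
\bibitem{BH} J. Barnes and P. Hut, A hierarchical $O(N\log N)$ force-calculation algorithm, Nature 324 (1986).
\bibitem{Chardin} M. Chardin, Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique, Bull. Soc. Math. France 117 (1989).
\bibitem{EZ} B. Engquist and H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, Comm. Pure Appl. Math. 71 (2018).
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{Ger} A. Gerasoulis, A fast algorithm for the multiplication of generalized Hilbert matrices with vectors, Math. Comp. 50 (1988).
\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).
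\bibitem{Hack} W. Hackbusch, A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I, Computing 62 (1999).
\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983).
\bibitem{HS} J. Heintz and M. Sieveking, Lower bounds for polynomials with algebraic coefficients, Theoret. Comput. Sci. 11 (1980).
\bibitem{HG} K. L. Ho and L. Greengard, A fast direct solver for structured linear systems by recursive skeletonization, SIAM J. Sci. Comput. 34 (2012).
\bibitem{KGA} V. A. Kandappan, V. Gujjula and S. Ambikasaran, HODLR2D: A new class of hierarchical matrices, arXiv:2204.05536.
\bibitem{KA} R. Khan and S. Ambikasaran, New algebraic fast algorithms for $N$-body problems in two and three dimensions, arXiv:2309.14085.
\bibitem{KKA} R. Khan, V. A. Kandappan and S. Ambikasaran, HODLR$d$D: A new black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed error bounds, arXiv:2209.05819.
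\bibitem{KV} M. Kumar and B. L. Volk, A polynomial degree bound on equations for non-rigid matrices and small linear circuits, Proc. ITCS, 2021.
\bibitem{Mor} J. Morgenstern, Note on a lower bound of the linear complexity of the fast Fourier transform, J. ACM 20 (1973).
\bibitem{PRT} V. Y. Pan, J. H. Reif and S. R. Tate, The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms, Proc. FOCS, 1992.
\bibitem{Raz} R. Raz, Elusive functions and lower bounds for arithmetic circuits, Theory Comput. 6 (2010).
\bibitem{RT} J. H. Reif and S. R. Tate, $N$-body simulation I: Fast algorithms for potential field evaluation and Trummer's problem, technical report, University of North Texas, 1996.
\bibitem{SS} V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, Comput. Complexity 6 (1997).
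\bibitem{Str73} V. Strassen, Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, Numer. Math. 20 (1973).
\bibitem{Str74} V. Strassen, Polynomials with rational coefficients which are hard to compute, SIAM J. Comput. 3 (1974).
\end{thebibliography}

\end{document}
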